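# Losing Plasticity at Infinite Width: Exponential Slowdown of Gradient Descent on Two Alternating Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained on a long sequence of tasks often become harder to train than freshly initialized ones. Wider networks suffer less from this loss of plasticity, and it has been unclear whether enough width always removes it. We show that it does not. We study projected gradient descent on a randomly initialized two-layer mean-field network with unit-norm neurons and fixed output weights. For every small $\epsilon$ we give two realizable tasks, each of which a fresh network fits to loss $\epsilon$ in time $\mathrm{poly}(1/\epsilon)$. When the tasks alternate, the network still fits each of them eventually, but the $k$-th round takes time $\epsilon^{-\Theta(k)}$. With any fixed budget per task, it fits both tasks in only an $O(1/\log(1/\epsilon))$ fraction of rounds in the long run. These bounds hold at infinite width for Gaussian inputs with the softplus, GELU or SiLU activation. For collinear inputs with the softplus activation, they hold uniformly over all large widths.

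## 1 Introduction

A neural network that has been trained on many tasks in succession often learns the next one more slowly than a freshly initialized network does. This *loss of plasticity* is a central obstacle in continual learning and reinforcement learning [1, 2, 3], and there is little theory that says when it happens.

The simplest candidate cure is width. Lyle et al. [2] found that widening a network reduces loss of plasticity, but they could not eliminate it at any width they tried. A recent analysis [4] proves that, under its assumptions, a measure of plasticity loss vanishes for two-layer networks as the width tends to infinity. A second candidate is to hold the weight norms fixed [5]. This leaves a basic question about networks that learn features. Can an infinitely wide network with normalized weights lose plasticity, and if so, how quickly?

Much of the existing theory describes states from which learning is hard. Joudaki et al. [6] show that manifolds of frozen or cloned units are invariant under gradient descent, and leave the analysis of their stability open. Prakash et al. [7] give spectral conditions under which a linearized network fails to train. Wang et al. [8] construct checkpoints at which gradient descent is stuck. These results do not prove that training from a random initialization reaches such states.

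In this paper, we prove that infinite width does not prevent loss of plasticity, and we determine the rate of the slowdown up to a constant in the exponent. Concretely, we train the hidden layer of a mean-field network on two alternating tasks. The first is a two-neuron teacher that depends on one direction of the input, and the second ignores that direction. Our main result (Theorem 3.2) is that the time needed to relearn the first task grows exponentially with the number of rounds. Theorem 3.3 extends the lower bound to every way of dividing time between the tasks. Both results cover gradient flow and all small constant step sizes, over an infinite horizon. The effect needs no gradient noise, growing weights or flat regions of the activation. We know of no earlier proof of loss of plasticity at a rate independent of the width.

The proof uses two techniques from the single-task analysis of Mahankali et al. [9]. The dynamics reduce to one dimension, and in a suitable coordinate the distances between neurons change monotonically. Here one task expands these distances and the other contracts them, so monotonicity alone says nothing about a full round. Our main step is a potential function, the *stretch*, which shows that the two effects do not cancel. Any round lowers it by at most a constant, and a round in which both tasks are fitted raises it by $\Omega(\log(1/\epsilon))$.

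## 2 Preliminaries and Notations

The constants $c,C>0$, and those hidden by $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\asymp$, depend only on the activation and the input distribution, including the dimension $d$. They do not depend on the width $m$, the step size $h$, the task parameter $\eta$, the accuracy $\epsilon$ or the training schedule. Their values may change between occurrences. We set $1/\infty=0$.

**Overlaps.** Fix a unit vector $q\in\mathbb R^d$. The *overlap* of $u\in\mathbb S^{d-1}$ is $w=q^\top u$, and we write $\Phi=\operatorname{artanh}w$. Then $dw/d\Phi=1-w^2=\cosh^{-2}\Phi$, and any two overlaps satisfy

$$w-w'=\frac{\sinh(\Phi-\Phi')}{\cosh\Phi\,\cosh\Phi'}.\tag{2.1}$$

If $u$ is uniform on the sphere, then $\Phi$ has density proportional to $\cosh^{-(d-1)}\Phi$. We write $\xi_s$ for its $s$-quantile.

## 3 Main Results

We first define the networks, tasks and training procedure, and then state the theorems.

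*Networks.* A distribution $\rho$ on $\mathbb S^{d-1}$ defines the network

$$f_\rho(x)=\mathbb E_{u\sim\rho}[\sigma(u^\top x)].$$

At width $m<\infty$, $\rho$ is the empirical distribution of $m$ neurons, initialized independently and uniformly. At width $m=\infty$, it is initialized to the uniform distribution.

**Assumption 3.1.** One of the following holds.

- **(G)** The input is $x\sim\mathcal N(0,I_d)$, the activation is softplus, GELU or SiLU, $d$ exceeds an absolute constant, and $m=\infty$.
- **(C)** The input is $x=\alpha q$, where $\alpha$ is a symmetric random variable with finite moments that is not almost surely zero. The activation is softplus, $d\ge2$, and $m\le\infty$.

Case (C) includes finite training sets such as $\{q,-q\}$.

*Tasks.* For a small $\eta>0$, the two target functions are

$$y_A(x)=(1-\eta)\,\sigma(q^\top x)+\eta\,\sigma(-q^\top x),\qquad y_B(x)=\mathbb E_{u\sim\mathrm{unif}(\mathbb S^{d-1}\cap q^\perp)}[\sigma(u^\top x)].$$

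Both are realizable at infinite width. In case (C), $y_B$ is constant, and both are realizable at width $m$ up to loss $O(m^{-2})$.

*Training.* For the current target $y$, let

$$L(\rho)=\tfrac12\,\mathbb E_x\big[(f_\rho(x)-y(x))^2\big],\qquad \operatorname{grad}_uL=(I-uu^\top)\,\mathbb E_x\big[(f_\rho(x)-y(x))\,\sigma'(u^\top x)\,x\big].$$

One iteration of projected gradient descent updates every neuron by

$$u\ \leftarrow\ \frac{u-h\operatorname{grad}_uL}{\|u-h\operatorname{grad}_uL\|}\tag{3.1}$$

and counts as $h$ units of time. We use $h=0$ to denote the gradient flow $\dot u=-\operatorname{grad}_uL$.

*Schedules.* A *round* is a phase of training on task B followed by a phase on task A. A *schedule* gives each phase a finite length, which is a multiple of $h$ if $h>0$. Lengths may be zero and may depend on the trajectory, so every ordering of the two tasks is covered. A phase *succeeds* if it ends with loss at most $\epsilon$, and a round succeeds if both its phases do. Let $\tau_k$ be the length of the A-phase of round $k$, and let $N_k$ be the number of successful rounds among the first $k$.

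**Theorem 3.2 (Exponential slowdown).** Under Assumption 3.1 there are constants $C_\star,\epsilon_0,h_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\eta=C_\star\sqrt\epsilon$, $0\le h\le h_0$ and $m\ge\epsilon^{-4}$. With probability $1-O(1/m)$ over the initialization:

1. Training the freshly initialized network on either task for time at least $C\epsilon^{-3}$ gives loss at most $\epsilon/4$.
2. If each phase is stopped as soon as the loss is at most $\epsilon$, then every phase terminates, and for all $k\ge1$,
$$\epsilon^{\,1-ck}\ \le\ \tau_k\ \le\ \epsilon^{-9k}.$$

The network is never trained past the required accuracy and is never permanently trapped. Even so, after a number of rounds that depends on neither $m$ nor $\epsilon$, relearning task A takes longer than learning it from scratch. The next theorem shows that no other schedule avoids this cost.

**Theorem 3.3 (Arbitrary schedules).** In the setting of Theorem 3.2, on the same event, every successful round $k$ of every schedule satisfies

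$$\tau_k\ \ge\ \epsilon^{\,1-cN_k}\,e^{-Ck}.\tag{3.2}$$

In particular, if no phase is longer than $T\ge1$, then for all $n$,

$$N_n\ \lesssim\ 1+\frac{n+\log T}{\log(1/\epsilon)}.\tag{3.3}$$

However large the budget $T$ is, the long-run fraction of successful rounds is therefore $O(1/\log(1/\epsilon))$. By contrast, resetting the network to its initialization before each phase makes every round succeed once phases have length $C\epsilon^{-3}$.

In case (C) these theorems apply directly to finite networks, for all time. For Gaussian inputs they transfer to wide networks over any finite number of rounds.

**Corollary 3.4 (Finite width, Gaussian inputs).** Take the inputs and activation of case (G), with $\epsilon,\eta,h$ as in Theorem 3.2, but let $m$ be finite. Fix $n$ and a common phase length $T\ge C\epsilon^{-3}$. With probability tending to one as $m\to\infty$, a fresh network reaches loss $\epsilon/2$ on either task within time $T$. Under continual training, however, the number of the first $n$ rounds in which both phases end with loss at most $\epsilon/2$ obeys the bound (3.3).

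## 4 Analysis of the Slowdown

This section outlines the proof of Theorem 3.3 and deduces it from a sequence of lemmas. The lemmas are proved in Appendices A and B.

### 4.1 Reduction to One Dimension

Let $\mu$ be the distribution of the overlap under $\rho$. Let $\nu$ be its distribution under the current teacher, so that $\nu=(1-\eta)\delta_1+\eta\delta_{-1}$ for task A and $\nu=\delta_0$ for task B.

**Lemma 4.1 (Overlap kernel).** There is a symmetric $K\in C^5([-1,1]^2)$ such that, throughout training,

$$L=\tfrac12\iint K\,d(\mu-\nu)^{\otimes2},\qquad -\operatorname{grad}_uL=v(w)\,(q-wu),\qquad v(w):=\int\partial_1K(w,w')\,d(\nu-\mu)(w').$$

It has the following properties.

- **(K1)** $K(w,w')=a\,ww'+E(w,w')$, where $a>0$ and $E$ is even in each variable.
- **(K2)** $\partial_1^2\partial_2^2E>0$ on $[-1,1]^2$.
- **(K3)** $\Gamma:=\min_{|w|\le1}\,[\partial_1K(w,1)-\partial_1K(w,0)]>0$.

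The residuals of the first two moments control the dynamics. Define

$$D=\mathbb E_\mu[w]-\mathbb E_\nu[w],\qquad V=\begin{cases}\mathbb E_\mu[1-w^2]&\text{for task A,}\\ \mathbb E_\mu[w^2]&\text{for task B.}\end{cases}$$

From now on, the sign $\pm$ in an estimate is $+$ for task A and $-$ for task B.

**Lemma 4.2 (Loss and velocity).** We have $L\asymp D^2+V^2$ and $v=-aD+\psi$. The function $\psi$ is odd and satisfies $\pm\psi'\asymp V$ and $|\psi''|\lesssim V$ on $[-1,1]$.

For $h>0$, we interpolate between iterations by using (3.1) with $h$ replaced by the time since the last iteration. This defines $\mu_t,L_t,D_t,V_t,v_t$ for all $t$, and lets us treat gradient descent and gradient flow together.

**Lemma 4.3 (One-dimensional dynamics).** If $h_0$ is small enough, every neuron obeys $\dot\Phi=b_t(w)$. The field $b_t$ is $C^2$ in $w$ and piecewise continuous in $t$, and on $[-1,1]$ it satisfies

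$$|b_t-v_t|\lesssim h(|D_t|+V_t),\qquad \pm b_t'\asymp\lambda_t,\qquad |b_t''|\lesssim\lambda_t,\tag{4.1}$$

where $V_t\lesssim\lambda_t\lesssim V_t+hD_t^2$. Moreover, the loss at the end of a phase is $O(L_t)$ for every time $t$ in that phase.

Thus all distances in the coordinate $\Phi$ are nondecreasing under task A and nonincreasing under task B.

### 4.2 Analysis of the Stretch

We begin with a heuristic picture, which the proofs do not rely on. Under task A, most neurons gather in a cluster near $w=1-2\eta$, which must then shed a fraction $\eta$ of its neurons toward $w=-1$. Distances inside the cluster grow at a rate of order $\eta\lambda_t$, because $1-w^2\asymp\eta$ there. Meanwhile, a neuron that has already left moves toward $\Phi=-\infty$ at a speed of order $\lambda_t$.

If the last neuron that must leave starts at distance $e^{-X}$ from the cluster's center, the early leavers reach depth of order $X/\eta$ before it escapes. Task B has to wait for them to return. During that wait it contracts the cluster, now near $w=0$, at the full rate $\lambda_t$. One round therefore replaces $X$ by roughly $X/\eta$.

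To make this rigorous we follow tracers, which move with the neurons without affecting them. For $\xi\in\mathbb R$, let $\Phi_t(\xi)$ solve $\dot\Phi=b_t(\tanh\Phi)$ with $\Phi_0(\xi)=\xi$. This flow preserves order. Fix a small constant $p\le1/4$, and assume $\eta\le p/100$.

**Definition 4.4 (Stretch).** The *reference* is the tracer started at $\xi_p$, with coordinates $\Phi_*,w_*$. A *test tracer* starts at some $\xi\in I:=[\xi_{\eta/4},\xi_{\eta/2}]$ and has coordinates $\Phi,w$. Its *gap* and *stretch* are

$$z_t(\xi)=\Phi_t(\xi_p)-\Phi_t(\xi)>0,\qquad \ell_t(\xi)=\log\frac{\partial_\xi\Phi_t(\xi)}{\min\{z_t(\xi),1\}}.$$

Call the initialization *regular* if the distribution function of its values of $\Phi$ is uniformly within $\eta/8$ of the infinite-width one. By the Dvoretzky–Kiefer–Wolfowitz inequality [10], this fails with probability at most $2e^{-m\eta^2/32}$. For $C_\star\ge1$ and $m\ge\epsilon^{-4}$ we have $m\eta^2\ge m^{3/4}$, so the failure probability is $O(1/m)$.

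We assume regularity for the rest of this section. Since order is preserved, every test tracer then satisfies, at all times,

$$\mu_t([-1,w])\in[\eta/8,\ 5\eta/8],\qquad \mu_t([-1,w_*])\in[p/2,\ 2p].\tag{4.2}$$

**Lemma 4.5 (Positions after a success).** For every constant $\delta>0$, the following holds if $C_\star$ is large enough. At the end of a successful B-phase, $|w|,|w_*|\le\delta$. At the end of a successful A-phase, $w\le0$ and $|D|<2\eta$.

**Lemma 4.6 (Task B).** Every B-phase lowers the stretch of each test tracer by at most $C$.

**Lemma 4.7 (Task A).** Every A-phase lowers the stretch of each test tracer by at most $C$. In a successful round, the A-phase starts with $z<1$, ends with $z>1$, and raises the stretch by at least $c\log(1/\eta)-C$.

**Proof of Theorem 3.3.** Since $\ell_0\ge0$, Lemmas 4.6 and 4.7 show that at the end of round $k$,

$$\ell(\xi)\ge cN_k\log(1/\eta)-Ck\qquad\text{for all }\xi\in I.\tag{4.3}$$

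Let $\zeta_t(\xi)=\int_1^{z_t(\xi)}dz/\min\{z,1\}$, so that $\partial_\xi\zeta_t=-e^{\ell_t}$. Both $b_t$ and $b_t'$ are bounded, so $|\dot z|\lesssim\min\{z,1\}$ and $|\dot\zeta|\lesssim1$.

Suppose round $k$ succeeds. By Lemma 4.7, $\zeta(\xi)$ is negative at the start of its A-phase and positive at the end, for every $\xi\in I$. Hence $0<\zeta(\xi)\le C\tau_k$ at the end, and at that time

$$\int_Ie^{\ell(\xi)}\,d\xi=\zeta(\xi_{\eta/4})-\zeta(\xi_{\eta/2})\le C\tau_k.\tag{4.4}$$

The density of $\Phi$ under the uniform distribution is bounded, so $|I|\gtrsim\eta$. Together with (4.3), this gives $\tau_k\gtrsim\eta^{\,1-cN_k}e^{-Ck}$. Since $\eta=C_\star\sqrt\epsilon$, we obtain (3.2) for small $\epsilon_0$ after decreasing $c$.

For (3.3), apply (3.2) to the last successful round $k\le n$, if there is one. It has $N_k=N_n$, so $(cN_n-1)\log(1/\epsilon)\le\log T+Cn$. ∎

## 5 Analysis of Convergence Within a Phase

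We now show that both tasks remain learnable. Let $\chi(z)=-\log\tanh(z/2)$ for $z>0$, and define

$$Q=\frac1{m^2}\sum_{i\ne j}\chi(|\Phi_i-\Phi_j|),\qquad S=1+\mathbb E_\mu|\Phi|+Q.$$

For $m=\infty$, $Q$ is the expectation over two independent neurons. The quantity $S$ is large when many neurons have nearly equal overlaps or lie very close to $q$ or $-q$.

**Lemma 5.1 (Convergence within a phase).** If $h_0$ is small enough, the following hold.

1. $S_0\le C$ with probability $1-O(1/m)$, and $|\dot S_t|\le C$.
2. A phase of length $T>0$ that starts from a state with value $S$ ends with loss $O\big((S/T+1/m)^{1/3}\big)$.

The proof is in Appendix C.

**Proof of Theorem 3.2.** We work on the event that the initialization is regular and $S_0\le C$. We have $m^{-1/3}\le\epsilon^{4/3}$. So for small $\epsilon_0$, Lemma 5.1 shows that any phase of length at least $C\epsilon^{-3}S$ ends with loss at most $\epsilon/4$. This proves part 1.

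Under the stopping rule of part 2, a phase starting from value $S$ therefore lasts at most $\epsilon^{-4}S$. Since $|\dot S|\le C$, it also multiplies $S$ by at most $C\epsilon^{-3}\le\epsilon^{-4}$. Hence $\tau_k\le S_0\,\epsilon^{-8k}\le\epsilon^{-9k}$.

Every round succeeds, so (3.2) holds with $N_k=k$. For small $\epsilon_0$, the factor $e^{-Ck}$ is absorbed by halving $c$. ∎

## 6 Additional Related Works

The mean-field description of two-layer networks was developed by Mei et al. [11] and Chizat and Bach [12], among others. Symmetry reductions of these dynamics appear in [9, 11, 13]. Our network model is that of [9], which treats a single task and quartic activations.

Plateaus near networks with duplicated units were studied by Fukumizu and Amari [14]. Chen et al. [15] show that gradient noise can make such configurations attracting. Our dynamics are deterministic, and the attraction comes from alternating the tasks. Skriloff [16] studies plasticity under two alternating tasks experimentally and points to the non-commutativity of their gradient flows.

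Geometrically growing visits to saddle points are a classical feature of attracting heteroclinic cycles [17]. The "slow switching" between cluster states of coupled oscillators [18] is close to the picture in Section 4.2. Du et al. [19] use a related effect to build a fixed objective on which gradient descent takes exponential time. We obtain this behavior for a neural network from random initialization, without locating or linearizing any saddle point. Our control of the stretch is a bounded-distortion estimate, a standard tool in one-dimensional dynamics [20].

## 7 Conclusion

We proved that a feature-learning network can lose plasticity exponentially fast at infinite width, with normalized weights and two fixed realizable tasks.

The result has several limits. The tasks are specially chosen and the output weights are fixed. We do not know whether the slowdown persists when both layers are trained. For Gaussian inputs at a fixed finite width, we control only finitely many rounds. We also assume exact arithmetic: by Lemma 5.1, any intervention that keeps $S$ bounded removes the slowdown. It would be interesting to know whether random streams of unrelated tasks can slow down an infinitely wide network in the same way.

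## A Proofs for the Reduction to One Dimension

### A.1 Proof of Lemma 4.1

Each of the three activations has the form $\sigma(s)=s/2+g(s)$ with $g$ even, and all its derivatives of positive order are bounded.

Let $\rho_\star$ be the teacher's weight distribution, and let $U(u)=\mathbb E_x[(f_\rho(x)-y(x))\sigma(u^\top x)]$. Then $L=\frac12\int U\,d(\rho-\rho_\star)$, and $\operatorname{grad}_uL$ is the spherical gradient of $U$. The spherical gradient of $w$ is $q-wu$. It therefore suffices to find $K$ satisfying (K1)–(K3) and

$$U(u)=\int K(w,w')\,d(\mu-\nu)(w').\tag{A.1}$$

**Case (C).** Equation (A.1) holds with $K(w,w')=\mathbb E[\sigma(\alpha w)\sigma(\alpha w')]$. Since $\alpha$ is symmetric,

$$K(w,w')=\tfrac14\mathbb E[\alpha^2]\,ww'+\mathbb E[g(\alpha w)g(\alpha w')],$$

which gives (K1). The quantities in (K2) and (K3) are

$$\mathbb E[\alpha^4\sigma''(\alpha w)\sigma''(\alpha w')]\qquad\text{and}\qquad\mathbb E[\sigma'(\alpha w)\,\alpha\,(\sigma(\alpha)-\sigma(0))].$$

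Both are continuous and positive, because softplus has $\sigma'>0$ and $\sigma''>0$.

**Case (G).** Let $Z\sim\mathcal N(0,1)$. The Hermite expansion of $\sigma$ gives $\mathbb E_x[\sigma(u^\top x)\sigma(u'^\top x)]=\kappa(u^\top u')$, where $\kappa(s)=\sum_j\kappa_js^j$ and $\kappa_j\ge0$. Here $\kappa_1=1/4$, and $\kappa_j=0$ for odd $j\ge3$. Since $\kappa^{(i)}(1)=\mathbb E[\sigma^{(i)}(Z)^2]$ is finite for every $i$, we have $\sum_j\kappa_jj^{10}<\infty$.

The initialization, inputs and teachers are invariant under orthogonal maps that fix $q$, and the update commutes with these maps. So $\rho$ remains invariant, and (A.1) holds with

$$K=\sum_j\kappa_j\Pi_j,\qquad \Pi_j(w,w')=\mathbb E\Big[\big(ww'+\omega\sqrt{(1-w^2)(1-w'^2)}\big)^j\Big],$$

where $\omega$ is one coordinate of a uniform point on $\mathbb S^{d-2}$. Odd moments of $\omega$ vanish. Hence, in each variable, $\Pi_j$ is a polynomial of degree at most $j$ with the parity of $j$. Since $\Pi_1=ww'$, this proves (K1).

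On the square we have $|\Pi_j|\le1$. Markov's polynomial inequality states that $\|P'\|_\infty\le j^2\|P\|_\infty$ on $[-1,1]$ when $\deg P\le j$. Applied repeatedly, it bounds all partial derivatives of $\Pi_j$ of orders one to five by $j^{10}$. Thus $K\in C^5$.

As $d\to\infty$, the coefficients of $\Pi_j$ converge to those of $(ww')^j$. By dominated convergence, $K\to\kappa(ww')$ in $C^5$. Properties (K2) and (K3) are open conditions in this topology, so it suffices to check them for the limit. Since only even $j$ contribute beyond $j=1$,

$$\partial_1^2\partial_2^2\,\kappa(ww')\ge4\kappa_2=2\,\mathbb E[Zg'(Z)]^2,\qquad \Gamma=\min_{|w|\le1}\kappa'(w)=\kappa'(-1)=\tfrac14-\mathbb E[g'(Z)^2].$$

For softplus, $g'(s)=\frac12\tanh\frac s2$. For SiLU, $g'(s)=\frac12\tanh\frac s2+\frac s4\cosh^{-2}\frac s2$. In both cases $0<g'(s)<s/2$ for $s>0$, so both displayed quantities are positive.

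For GELU, $g'(s)=\int_0^s\varphi+s\varphi(s)$, where $\varphi$ is the standard normal density. This is positive for $s>0$, and integration by parts gives

$$\mathbb E[g'(Z)^2]=\frac1{12}+\frac43\int\varphi^3=\frac1{12}+\frac{2}{3\sqrt3\,\pi}<\frac14.\qquad∎$$

### A.2 Proof of Lemma 4.2

Let $\phi$ be even and $C^2$. For $s\ge0$, $\phi'(s)$ lies between $s\min\phi''$ and $s\max\phi''$. Integrate this from $|w|$ to $1$ for task A, or from $0$ to $|w|$ for task B, and average over $\mu$. This gives

$$\frac V2\min\phi''\ \le\ \pm\int\phi\,d(\nu-\mu)\ \le\ \frac V2\max\phi''.\tag{A.2}$$

By (K1), $v=-aD+\psi$, where $\psi(w)=\int\partial_1E(w,w')\,d(\nu-\mu)(w')$ is odd. Applying (A.2) to $\partial_1^2E(w,\cdot)$ and using (K2) gives $\pm\psi'\asymp V$. Applying it to $\partial_1^3E(w,\cdot)$ gives $|\psi''|\lesssim V$.

Finally, the even function $\phi(w)=\pm\int E(w,w')\,d(\nu-\mu)(w')$ has $\phi''=\pm\psi'\asymp V$. So (A.2) gives $\iint E\,d(\nu-\mu)^{\otimes2}\asymp V^2$, and therefore $L\asymp D^2+V^2$. ∎

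### A.3 Proof of Lemma 4.3

For $h=0$ we have $\dot w=(1-w^2)v_t(w)$ and the loss is nonincreasing. So we may take $b_t=v_t$ and $\lambda_t=V_t$.

Let $h>0$. Write $v,D,V$ for the values at the last iteration, $r=|D|+V$, and $s\in[0,h]$ for the time since that iteration. By Lemma 4.2, $\|v\|_{C^2}\lesssim r\lesssim1$.

**The interpolated motion.** Consider a neuron with overlap $w$ at the last iteration, and let $\gamma=sv(w)$. Its current overlap $W_s(w)$ satisfies

$$W_s(w)=\frac{w+\gamma(1-w^2)}{\sqrt{1+\gamma^2(1-w^2)}},\qquad 1-W_s(w)^2=\frac{(1-w^2)(1-\gamma w)^2}{1+\gamma^2(1-w^2)}.\tag{A.3}$$

The map $W_s$ fixes both endpoints and is within $O(sr)$ of the identity in $C^2$. For small $h_0$ it is therefore an increasing diffeomorphism of $[-1,1]$. Differentiating (A.3) gives

$$\beta(w):=\partial_s\operatorname{artanh}W_s(w)=\frac{v}{(1-\gamma w)\sqrt{1+\gamma^2(1-w^2)}}=v+sv^2w+s^2v^3G(\gamma,w),$$

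where $G$ is a fixed smooth function on $\{|\gamma|\le1/2,\ |w|\le1\}$. Set $b_t=\beta\circ W_s^{-1}$ and $\lambda_t=V+sD^2$.

**Derivatives.** By Lemma 4.2, $|v'|,|v''|\lesssim V$ and $v^2=a^2D^2+O(V)$. Therefore

$$\beta'=\psi'+sa^2D^2+O(sV+s^2D^2),\qquad |\beta''|\lesssim V+s^2D^2\lesssim\lambda_t.$$

For task A, both leading terms of $\beta'$ are nonnegative, so $\beta'\asymp\lambda_t$. For task B we have $D^2\le V$, so $-\beta'\asymp V\asymp\lambda_t$. Composing with $W_s^{-1}$ preserves these bounds up to constants.

**Comparison with the current state.** Every overlap has moved by $O(sr)$. Hence

$$|D_t-D|+|V_t-V|+\|v_t-v\|_\infty+\|b_t-v\|_\infty\lesssim sr.$$

It follows that $|D_t|+V_t\asymp r$, which gives the first bound in (4.1).

We also have $V_t\asymp V$. For task A this follows from the second formula in (A.3). For task B it follows from $|\sqrt{V_t}-\sqrt V|\lesssim sr\lesssim s\sqrt V$. Since $sD^2\lesssim h(D_t^2+V_t^2)$, we conclude that $V_t\lesssim\lambda_t\lesssim V_t+hD_t^2$.

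**The loss.** Write $w=\cos\theta$ and $\varrho=v(w)\sin\theta$. An iteration replaces $\theta$ by $\theta-\arctan(h\varrho)$. The function $K(\cos\theta,\cos\theta')$ has bounded second derivatives. By Taylor's theorem, the loss therefore changes by at most

$$-\mathbb E[\varrho\arctan(h\varrho)]+C\,\mathbb E[\arctan^2(h\varrho)]\le-(1-Ch)\,\mathbb E[\varrho\arctan(h\varrho)]\le0.$$

Between iterations, $L_t\asymp r^2$ is comparable to the loss at the last iteration. This proves the final claim. ∎

## B Proofs for the Stretch

We choose the constants in the following order. First, $p$ is fixed in Section B.3 and $\delta$ in Section B.4, with $h_0$ small enough for all the lemmas. Then $C_\star\ge1$ is fixed by Lemma 4.5. Finally, $\epsilon_0$ is taken small enough that, in particular, $\eta\le p/100$.

In this appendix, $w$ denotes the overlap of a test tracer and $w'\sim\mu_t$ that of a neuron.

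### B.1 Proof of Lemma 4.5

By Lemma 4.2, a successful phase ends with $|D|+V\le C\sqrt\epsilon=C\eta/C_\star$.

*Task B.* If $w<0$, then (4.2) gives $V\ge\eta w^2/8$. If $w_*>0$, it gives $V\ge w_*^2/2$. Since $w<w_*$, both have absolute value at most $\sqrt{8V/\eta}$. This is at most $\delta$ when $C_\star$ is large.

*Task A.* For large $C_\star$ we have $|D|+V<3\eta/4$. Suppose $w>0$. By (4.2), the neurons with negative overlap then have mass at most $5\eta/8$. All other neurons satisfy $1-w'\le1-w'^2$. Hence

$$2\eta-D=\mathbb E[1-w']\le V+5\eta/4,$$

which is a contradiction. ∎

### B.2 Evolution of the Stretch

**Lemma B.1.** The gap $z$ is nondecreasing in an A-phase and nonincreasing in a B-phase. Over the part of a phase in which $z<1$, the stretch changes by $O(1)$. At almost every time with $z\ge1$,

$$\dot\ell=(1-w^2)\,b_t'(w),\qquad \pm\dot\ell\asymp\frac{1-w^2}{w_*-w}\,|\dot z|.\tag{B.1}$$

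*Proof.* Let $F(\Phi)=b_t(\tanh\Phi)$. Then

$$F'=(1-w^2)\,b_t',\qquad F''=-2w(1-w^2)\,b_t'+(1-w^2)^2\,b_t''.$$

By (4.1), $\pm F'\ge0$ and $|F''|\lesssim|F'|$. We also have

$$\dot z=\int_\Phi^{\Phi_*}F',\qquad \frac d{dt}\log\partial_\xi\Phi_t=F'(\Phi).$$

The first identity gives the monotonicity of $z$.

When $z<1$, we have $\dot\ell=F'(\Phi)-\dot z/z$, and $\dot z/z$ is the average of $F'$ over $[\Phi,\Phi_*]$. Since $F'$ has one sign,

$$|\dot\ell|\le\int_\Phi^{\Phi_*}|F''|\lesssim\int_\Phi^{\Phi_*}|F'|=|\dot z|.$$

Because $z$ is monotone, this integrates to $O(1)$ over the times with $z<1$.

When $z\ge1$, we have $\dot\ell=F'(\Phi)$ almost everywhere. By (4.1), $\pm\dot\ell\asymp\lambda_t(1-w^2)$ and $|\dot z|\asymp\lambda_t(w_*-w)$, which gives (B.1). ∎

### B.3 Proof of Lemma 4.6

By Lemma B.1, only times with $z\ge1$ need attention. We split them according to the position of the reference.

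**Times with $w_*>1-p$.** By (4.2), $\mathbb E[1-w']\le5p$. By (K3),

$$v_t(\cdot)=\partial_1K(\cdot,0)-\mathbb E[\partial_1K(\cdot,w')]\le-\Gamma+Cp.$$

Choose $p$ and $h_0$ small enough that this implies $b_t\le-\Gamma/2$ on all of $[-1,1]$. Then $w_*$ decreases whenever it exceeds $1-p$, so these times form an initial interval of the phase.

On this interval $\dot w\le-\frac\Gamma2(1-w^2)$, so $\int(1-w^2)\,dt\le4/\Gamma$. Since $b_t'$ is bounded, (B.1) shows that these times lower $\ell$ by $O(1)$.

**Times with $w_*\le1-p$.** If $\Phi_*\le0$, then $\cosh\Phi_*\le\cosh\Phi$, because $\Phi<\Phi_*$. Otherwise $\cosh\Phi_*\le p^{-1/2}$. In both cases (2.1) gives

$$\frac{1-w^2}{w_*-w}=\frac{\cosh\Phi_*}{\cosh\Phi\,\sinh z}\lesssim\frac1{\sinh z}.$$

By (B.1) and the monotonicity of $z$, these times lower $\ell$ by at most $C\int_1^\infty dz/\sinh z=O(1)$. ∎

### B.4 Proof of Lemma 4.7

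In an A-phase, $\dot\ell\ge0$ when $z\ge1$. So Lemma B.1 gives the first claim. Now suppose the round succeeds, and let

$$\bar w=1-\frac{8\eta}p,\qquad R=\operatorname{artanh}\bar w\ \ge\ \frac12\log\frac p{8\eta}\ >\ 1.$$

**Step 1: the reference rises to $\bar w$ and stays at or above it.** Suppose $w_*\le\bar w$. By (4.2),

$$\mathbb E[1-w']\ge\frac p2(1-w_*)\ge4\eta.$$

Since $-D=\mathbb E[1-w']-2\eta$ and $V\le2\,\mathbb E[1-w']$, we obtain

$$-D\ \ge\ \tfrac12\,\mathbb E[1-w']\ \ge\ \max\{2\eta,\ V/4\}.\tag{B.2}$$

The function $\psi$ is odd and nondecreasing, with slope $O(V)$. So if $\delta_1$ and $h_0$ are small constants, then whenever $-\delta_1\le w_*\le\bar w$,

$$b_t(w_*)\ \ge\ a|D|-C\delta_1V-Ch(|D|+V)\ \ge\ \frac a2|D|\ \gtrsim\ \lambda_t.\tag{B.3}$$

Apply Lemma 4.5 with some $\delta<\delta_1$. The phase starts with $|w_*|\le\delta$, so by (B.3) the reference rises as long as it is below $\bar w$. The phase ends with $|D|<2\eta$, which by (B.2) forces $w_*>\bar w$. Thus $w_*$ reaches $\bar w$ at some time $t_1$ in the phase. By (B.3), it does not fall below $\bar w$ afterwards.

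**Step 2: the gap stays below 1 until time $t_1$.** The function $\log\cosh^{-2}$ is 2-Lipschitz. So before $t_1$, and as long as $z\le1$,

$$\frac{\dot z}z\le\max_{[\Phi,\Phi_*]}F'\lesssim\lambda_t(1-w_*^2)\lesssim\dot w_*,$$

where the last step uses (B.3). Since $w_*$ increases by at most 2, the gap grows by at most a constant factor, which does not depend on $\delta$. It starts at $O(\delta)$. Choosing $\delta$ small therefore ensures $z<1$ up to time $t_1$.

**Step 3: the gain.** At the end of the phase, $\Phi\le0$ by Lemma 4.5 and $\Phi_*\ge R$, so $z\ge R>1$. Hence $z$ crosses the whole interval $[1,R]$, and it does so after time $t_1$. During the crossing, $\Phi=\Phi_*-z\ge0$, and therefore

$$\frac{1-w^2}{w_*-w}\ge1+w\ge1.$$

By (B.1), the crossing raises $\ell$ by at least $c(R-1)$. The other times with $z\ge1$ do not lower $\ell$, and the times with $z<1$ lower it by $O(1)$. The total gain is at least $c\log(1/\eta)-C$. ∎

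## C Proofs for Convergence and Finite Width

### C.1 Proof of Lemma 5.1

**Part 1.** At initialization, $\Phi$ has a bounded density with exponential tails, and $\chi\in L^2(0,\infty)$. So $|\Phi_i|$ and $\chi(|\Phi_i-\Phi_j|)$ have bounded second moments. Terms with disjoint indices are independent, so $\mathbb E[S_0]=O(1)$ and $\operatorname{Var}(S_0)=O(1/m)$. Chebyshev's inequality gives the first claim.

Next, $|\dot\Phi|\lesssim1$ and $\chi'(z)=-1/\sinh z$. For two neurons at distance $z=|\Phi-\Phi'|$, equations (2.1) and (4.1) give

$$\Big|\frac d{dt}\chi(z)\Big|\asymp\lambda_t\frac{|w-w'|}{\sinh z}=\lambda_t\sqrt{(1-w^2)(1-w'^2)}\lesssim1.\tag{C.1}$$

Hence $|\dot S|\le C$.

**Part 2.** Let $\langle\cdot\rangle$ denote the time average over the phase. By Lemmas 4.2 and 4.3, the final loss is $O(\langle D^2+V^2\rangle)$. The loss is always $O(1)$, so we may assume $S\le T$.

Let $\bar\nu=\mathbb E_\nu[w]$ and define

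$$H=\mathbb E_\mu[\log(2\cosh\Phi)-\bar\nu\,\Phi].$$

Then $H\ge0$ at all times, and $H\le2S$ at the start of the phase. Moreover,

$$\dot H=D\,b_t(0)+\mathbb E_\mu\big[(w-\bar\nu)(b_t(w)-b_t(0))\big],\qquad D\,b_t(0)\le-aD^2+Ch(D^2+V^2).$$

*Task B.* Here $\bar\nu=0$, so the expectation is at most $-c\lambda_tV\le-cV^2$. For small $h_0$ this gives $\dot H\le-c(D^2+V^2)$. Hence $\langle D^2+V^2\rangle\lesssim S/T$.

*Task A.* The expectation is $O(\lambda_t)=O(V+hD^2)$. For small $h_0$ this gives $\dot H\le-\frac a2D^2+CV$, so

$$\langle D^2\rangle\lesssim S/T+\langle V\rangle.$$

All distances are nondecreasing in this phase. By (C.1) and $\lambda_t\gtrsim V$,

$$-\dot Q\ \ge\ \frac{cV}{m^2}\sum_{i\ne j}(1-w_i^2)(1-w_j^2)\ \ge\ cV\Big(V^2-\frac1m\Big),$$

and the same conclusion holds for $m=\infty$. Since $Q\ge0$ and $V\le1$, integration gives $\langle V^3\rangle\le CS/T+1/m$. By Jensen's inequality, $\langle V\rangle\lesssim(S/T+1/m)^{1/3}$. Together with $V^2\le V$, these bounds prove the claim. ∎

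### C.2 Proof of Corollary 3.4

For Gaussian inputs and any $\rho$,

$$\operatorname{grad}_uL=\int\kappa'(u^\top u')\,(I-uu^\top)u'\ d(\rho-\rho_\star)(u'),\qquad L=\tfrac12\iint\kappa(u^\top u')\,d(\rho-\rho_\star)^{\otimes2}.$$

Both integrands are bounded and Lipschitz. We use the standard coupling, as in [11]. Pair each of the $m$ neurons with the particle of the infinite-width dynamics that has the same initialization, and let $e_t$ be the expected distance within a pair.

These $m$ particles are independent samples from the infinite-width distribution. So their empirical averages in the two formulas above have expected error $O(m^{-1/2})$. The normalization in (3.1) is 1-Lipschitz outside the open unit ball. For $h>0$ it follows that

$$e_{t+h}\le(1+Ch)\,e_t+Ch\,m^{-1/2},$$

and the corresponding integral inequality holds for $h=0$. Thus $e_t\le e^{Ct}m^{-1/2}$, and the two losses at time $t$ differ by $O(e^{Ct}m^{-1/2})$ in expectation.

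With probability tending to one, the losses therefore differ by at most $\epsilon/4$ at the ends of all $2n$ phases, and at time $T$ in the two fresh runs. On this event the fresh network has loss at most $\epsilon/2$, by part 1 of Theorem 3.2. Also, any round in which the finite network ends both phases with loss at most $\epsilon/2$ is a successful round of the infinite-width network. The bound (3.3) completes the proof. ∎
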